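\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{algorithm,algorithmic}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\Prob}{\mathbf{Pr}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\vol}{vol}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prp}{Proposition}
\theoremstyle{definition}
\newtheorem{defi}{Definition}
\newtheorem{assump}{Assumption}
\newtheorem{example}{Example}

\title{Stored Policies versus Policy Switches for Discounted Constrained Markov Decision Processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we ask how many stationary policies an agent must keep in order to satisfy $J\ge2$ discounted constraints from every initial state of a finite Markov decision process, up to a normalized error $\eps$. The question comes from the Markov-Bandit games of Gattami, Bai and Aggarwal, where the Lagrange multiplier is replaced by an opponent that has finitely many actions and never changes its action. We let the agent change its policy at most $k$ times, and we let the set of available policies depend on the state. For fixed $J$, in the worst case over processes and discount factors, the number of policies needed per state is
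\[
\eps^{-(J-1)/(2-2^{-k})}
\]
up to constants and a factor $1+2^{-k}\log(1/\eps)$. This factor is absent when $J=2$ or $k=0$. It follows that $\log_2\log_2(1/\eps)\pm O(1)$ switches are necessary and sufficient to reach the best possible order. The dependence on the state is essential: for two constraints and any fixed $k$, the worst-case total number of policies is $\Theta(1/\eps)$, just as without switching. The lower bounds hold for unichain processes that are feasible from every state. All bounds concern the final controller and allow the model to be known.
\end{abstract}

\section{Introduction}
\subsection{Motivation}
In an unconstrained Markov decision process (MDP), one table of action values serves all initial states. Constraints change this. Informally, given reward functions $r^1,\dots,r^J$ and a discount factor $0<\gamma<1$, the agent has to satisfy
\begin{equation}\label{constraints}
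(1-\gamma)\,\E\left(\sum_{t=0}^\infty\gamma^t r^j(s_t,a_t)\right)\ge0,\qquad j=1,\dots,J.
\end{equation}
How it should weigh the constraints against each other depends on where it started, and the current state may no longer reveal this.

\begin{example}[Two initial states]
Let $\gamma=1/2$ and $J=2$. State 1 pays the reward vector $(-1,0)$ and state 2 pays $(0,-1)$. Both lead to an absorbing state with two actions, which pay $(1,0)$ and $(0,1)$. The constraints can be met from each of the three states. However, every stationary policy violates a constraint by at least $1/4$ from state 1 or from state 2. Two policies have to be kept at the absorbing state.
\end{example}

Lagrange duality suggests keeping one policy for each value of the multiplier. \citet{gattami} propose to avoid this continuum by means of a Markov-Bandit game. The opponent selects one element $o$ of a finite set and holds it forever, and the agent learns a table $Q(s,a,o)$. Their Theorem 4 extracts from the table a stationary policy that is stated to solve the problem for all states. They also remark that the table depends on the initial state, in which case there is one table for each of them.

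This raises a quantitative question. If one controller is to work from every initial state, how small can the finite set that replaces the multiplier be? And how much is gained if the selected element, instead of being held forever, may be changed once, twice, or $k$ times?

\subsection{Previous Work}
For a fixed initial state, a feasible discounted problem has a stationary randomized solution \citep{altman}. It is well known that the solution depends on the initial state and that the principle of optimality can fail under constraints \citep{haviv}. Recently, \citet{gan} showed that stationary policies are also inadequate when constraints are imposed on all subprocesses. \citet{calvo} add the multiplier to the state and keep updating it during execution.

The closest bounds concern the two extreme cases, no switches and unlimited switches. In the first case one stores a convex coverage set \citep{roijers}. A grid of multipliers gives $O(\eps^{-(J-1)})$ policies that serve all initial states, by the argument that underlies the transfer bound of \citet{barreto}. For a single initial state, the theory of polytope approximation \citep{dudley,bronshtein} reduces the size of a coverage set to $O(\eps^{-(J-1)/2})$, which is the optimal order. Small sets of policies have also been studied for other purposes, such as social welfare functions \citep{kim} and uncertain models \citep{engelen}.

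In the second case one stores a set of value vectors at each state, as in set-valued dynamic programming \citep{barrett,macdermed,moffaert,feinstein}. Pruning every backup by polytope approximation leaves $O(((1-\gamma)\eps)^{-(J-1)/2})$ vectors per state. This grows with the horizon, and the agent selects a new vector at every step. We are not aware of earlier bounds for a prescribed number of switches.

Our proofs use several known ideas. Lemma~\ref{cover} is a version, for convex functions, of the volume-sensitive count of Macbeath regions by \citet{arya}, from whom we also take error budgets proportional to $1/i^2$. We give a direct proof of it. Adding a quadratic to the value function plays the role of the enclosing sphere in \citet{dudley} and \citet{bronshtein}. Our first lower bound uses the quadratic scoring rule of \citet{brier}, and a decoding argument of the kind used for indexing problems in communication complexity \citep{miltersen}. The exponent $1/(2-2^{-k})$ is known from the regret of batched bandits \citep{perchet,gao}. Here it arises in a problem with nothing to estimate.

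\subsection{Contributions}
We determine the exponent in the trade-off between policies per state and switches, for every $J\ge2$ and every $k$. Put
\[
\alpha_k=\frac{J-1}{2-2^{-k}}.
\]
We construct unichain MDPs, feasible from every state, where a controller with error $\eps$ and $k$ switches needs $\Omega(\eps^{-\alpha_k})$ policies at some state (Theorem~\ref{lower}). A horizon $1/(1-\gamma)$ of order $\log\log(1/\eps)$ is enough for this, and a fixed discount factor weakens the bound by a power of $\log(1/\eps)$. We then match the exponent in every finite MDP, with a bound that does not depend on the number of states, the number of actions, or the discount factor (Theorems~\ref{upper} and~\ref{main}). Thus the first switch lowers the exponent from $J-1$ to $\frac23(J-1)$, the second to $\frac47(J-1)$, and so on.

Finally, we show for two constraints and long horizons that a fixed number of switches does not lower the exponent of the \emph{total} number of policies (Theorem~\ref{total}). In that setting, a table $Q(s,a,o)$ with one column per policy can benefit from switching only if it is stored sparsely.

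\subsection{Notation}
\begin{tabular}{ll}
$\mathbb N$ & The integers $0,1,2,\dots$\\
$d$ & The number $J-1$.\\
$\Delta_J$ & The probability vectors in $\R^J$.\\
$|x|$, $\ip{x}{y}$ & Euclidean norm and inner product. For a set, $|X|$ is its cardinality.\\
$\vol$ & Lebesgue measure on $\R^d$.\\
$v\ge w-\eps$ & For vectors, $v^j\ge w^j-\eps$ for every $j$.\\
$\log$ & The logarithm to base 2.\\
$c$, $C$ & Positive constants that depend only on $J$ and may vary between formulas.
\end{tabular}

\subsection{Outline}
Section~\ref{formulation} defines controllers and their costs. Section~\ref{games} builds a controller from a Markov-Bandit game whose opponent may switch. Section~\ref{cmdp} states the lower bounds and derives the main result. Section~\ref{examples} works through the case of one switch, and Section~\ref{conclusions} lists what remains open. The longer proofs are in the Appendix.

\section{Problem Formulation}\label{formulation}
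Let $(S,A,P)$ be an MDP with finitely many states and actions, a discount factor $\gamma\in(0,1)$, and a reward vector $r=(r^1,\dots,r^J)$, where $J\ge2$. For a policy $\pi$, write
\[
V^\pi(s)=(1-\gamma)\,\E\left(\sum_{t=0}^\infty\gamma^tr(s_t,a_t)\;\Big|\;s_0=s\right)\in\R^J.
\]

\begin{assump}[Bounded rewards]\label{bounded}
$r(s,a)\in[-1,1]^J$ for all $s$ and $a$.
\end{assump}

\begin{assump}[Feasibility]\label{feasible}
For every $s\in S$ there is a stationary policy $\pi$, which may depend on $s$, such that $V^\pi(s)\ge0$.
\end{assump}

\begin{defi}[Controller]
A controller consists of a finite set $O$ of labels, a stationary and possibly randomized policy $\pi_o$ for each $o\in O$, a nonempty set $O_s\subseteq O$ for each state $s$, and a selection rule. At time $t$, the rule sees the entire history, including $s_0$ and $s_t$, and chooses a label $o_t\in O_{s_t}$, possibly at random. The action $a_t$ is then drawn from $\pi_{o_t}(s_t)$.

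The \emph{width} of the controller is $\max_s|O_s|$ and its \emph{size} is $|O|$. It makes \emph{at most $k$ switches} if, from every initial state and with probability 1, there are at most $k$ times $t\ge1$ with $o_t\ne o_{t-1}$.
\end{defi}

The policy $\pi_o$ is consulted at $s$ only when $o\in O_s$, so the width bounds the number of decisions stored at any state. A stationary policy is a controller of size 1. Keeping a separate policy for each initial state gives size $|S|$ and no switches. The selection rule is unrestricted, which makes the lower bounds stronger. The rule in our construction is Markov.

We write $V(s)$ for the value vector of the controller under discussion.

\begin{defi}
A controller is \emph{$\eps$-feasible} if $V(s)\ge-\eps$ for all $s\in S$. We let $m_k(\eps)$ be the least $m$ such that every MDP satisfying Assumptions~\ref{bounded} and~\ref{feasible}, with any discount factor, has an $\eps$-feasible controller of width at most $m$ that makes at most $k$ switches.
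\end{defi}

We only treat discounted rewards. For average rewards, under the recurrence assumption of \citet{gattami}, the value of a stationary policy is the same from all states, so the question does not arise.

\section{Zero-Sum Markov-Bandit Games with Switches}\label{games}
Let the opponent's action be a multiplier. We parametrize the multipliers by the simplex
\[
\Lambda=\Big\{x\in\R^d: x\ge0,\ \sum_ix_i\le1\Big\},\qquad
\lambda(x)=\Big(x_1,\dots,x_d,1-\sum_ix_i\Big)\in\Delta_J.
\]
Against a constant action $x$, the agent faces an ordinary MDP with reward $\ip{\lambda(x)}{r}$. Fix a deterministic stationary policy $\pi_x$ that is optimal for this reward at all states, and put $V_x=V^{\pi_x}$. The following theorem says that the opponent can be confined to a few actions at each state if it may revise its action $k$ times.

\begin{thm}\label{upper}
Suppose that Assumption~\ref{bounded} holds, and let $k\in\mathbb N$ and $0<\eps\le1$. There is a controller that uses only policies $\pi_x$, makes at most $k$ switches, and has width at most
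\begin{equation}\label{width}
C\,\eps^{-\alpha_k}\left(1+2^{-k}\log\frac1\eps\right),
\end{equation}
with the following properties. For $t\ge1$, the distribution of $o_t$ depends only on $(s_t,o_{t-1})$. For every $s\in S$ and $\lambda\in\Delta_J$, the distribution of $o_0$ can be chosen so that
\begin{equation}\label{scalar}
\ip{\lambda}{V(s)}\ge\max_\pi\ip{\lambda}{V^\pi(s)}-\eps.
\end{equation}
If $J=2$ or $k=0$, the last factor in \eqref{width} can be omitted.
\end{thm}

The controller uses finite sets $Y_0,\dots,Y_k\subset\Lambda$ of increasing density. A label is a pair $(i,x)$ with $x\in Y_i$, and we call $i$ its level. Labels of level 0 are available everywhere. A label of higher level is available at $s$ only if $\pi_x$ is nearly optimal at $s$ for a very small set of nearby multipliers. Convexity limits the number of such labels. Every other label is almost dominated at $s$ by a mixture $q_{s,i,x}$ of labels from the level below. Appendix~\ref{appupper} defines these objects, and Algorithm~\ref{alg} shows how they are used.

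\begin{algorithm}[ht]
\caption{Controller with at most $k$ switches}\label{alg}
\begin{algorithmic}[1]
\STATE Observe $s_0$, choose $x\in Y_k$, and set $i\leftarrow k$
\FOR{$t=0,1,2,\dots$}
\WHILE{$(i,x)\notin O_{s_t}$}
\STATE Draw $y\in Y_{i-1}$ from $q_{s_t,i,x}$ and set $(i,x)\leftarrow(i-1,y)$
\ENDWHILE
\STATE Set $o_t=(i,x)$, play $\pi_x(s_t)$, and observe $s_{t+1}$
\ENDFOR
\end{algorithmic}
\end{algorithm}

The level never increases. Hence line 4 is executed at most $k$ times, and its errors do not accumulate with the horizon.

\section{Bounds for Constrained Markov Decision Processes}\label{cmdp}
\subsection{Policies per State}
The next theorem shows that the exponent in Theorem~\ref{upper} cannot be improved, even with arbitrary policies and selection rules, and even if only feasibility is required.

\begin{thm}\label{lower}
Let $k\in\mathbb N$, $0<\eps\le1$, $0<\gamma<1$, and $\nu=\log\log(4/\eps)$. There is an MDP with discount factor $\gamma$ and strictly positive transition probabilities, satisfying Assumptions~\ref{bounded} and~\ref{feasible}, in which every $\eps$-feasible controller with at most $k$ switches has width at least
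\[
c\left(\frac{\gamma^{5\nu}}{\eps}\right)^{\alpha_k}.
\]
\end{thm}

For fixed $\gamma$, the factor $\gamma^{5\nu}$ is a fixed negative power of $\log(4/\eps)$. For $\gamma\ge1-1/(2\nu)$, it is at least $1/32$.

These MDPs satisfy the hypotheses of Theorem 4 in \citet{gattami}. If that theorem is read as providing one policy for all initial states, it therefore cannot hold. Moreover, for $k=0$ and worst-case $\gamma$, no finite set of policies is smaller than a plain grid of multipliers by more than a constant factor.

Combining the two theorems gives our main result.

\begin{thm}\label{main}
For all $k\in\mathbb N$ and $0<\eps\le1$,
\begin{equation}\label{twosided}
c\,\eps^{-\alpha_k}\le m_k(\eps)\le C\,\eps^{-\alpha_k}\left(1+2^{-k}\log\frac1\eps\right),
\end{equation}
and the last factor can be omitted if $J=2$ or $k=0$. In particular, if $k$ may depend on $\eps$, then $m_k(\eps)=O(\eps^{-(J-1)/2})$ as $\eps\to0$ if and only if $k\ge\log\log(1/\eps)-O(1)$.
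\end{thm}

\begin{proof}
The lower bound is Theorem~\ref{lower} with $\gamma=1-1/(2\nu)$. For the upper bound, take the controller of Theorem~\ref{upper}, a state $s$, and any policy $\pi$. The expression $\ip{\lambda}{V(s)-V^\pi(s)}$ is affine in $\lambda$ and in the distribution of $o_0$. By \eqref{scalar} and the minimax theorem, one distribution makes it at least $-\eps$ for all $\lambda\in\Delta_J$. Thus
\begin{equation}\label{vector}
V(s)\ge V^\pi(s)-\eps.
\end{equation}
Choosing $\pi$ as in Assumption~\ref{feasible}, separately for each $s$, gives an $\eps$-feasible controller.

Finally, $\alpha_k-d/2=d/(2^{k+2}-2)$ lies between $2^{-k}d/4$ and $2^{-k}d/2$. By \eqref{twosided}, $\eps^{d/2}m_k(\eps)$ is therefore bounded if and only if $2^{-k}\log(1/\eps)$ is bounded.
\end{proof}

Since $\pi$ in \eqref{vector} is arbitrary, the same labels also serve all attainable thresholds in place of the zeros in \eqref{constraints}. In particular, they attain the maximin value $\max_\pi\min_jV^{\pi,j}(s)$ of the original Markov-Bandit game within $\eps$. Only the distribution of $o_0$ changes.

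\subsection{Total Number of Policies}
The controller of Theorem~\ref{upper} has small width but large size. For two constraints, this cannot be avoided.

\begin{thm}\label{total}
Let $J=2$, $k\in\mathbb N$, $0<\eps<1$, and $1-\eps\le\gamma<1$. There is an MDP with discount factor $\gamma$, two actions, and strictly positive transition probabilities, satisfying Assumptions~\ref{bounded} and~\ref{feasible}, in which every $\eps$-feasible controller with at most $k$ switches has size at least $c\,16^{-k}/\eps$.
\end{thm}

A grid of $O(1/\eps)$ multipliers needs no switches, so this order is optimal for every fixed $k$. Size $O(\eps^{-1/2})$ requires at least $\frac18\log(1/\eps)-O(1)$ switches. That is exponentially more than what is needed for width $O(\eps^{-1/2})$.

\section{Example: Two Constraints and One Switch}\label{examples}
This section explains where the exponent $\alpha_1=2/3$ comes from when $J=2$. We ignore constants, and nothing here is used in the proofs. The multiplier is a number in $[0,1]$.

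For the upper bound, take a coarse grid with spacing $\sigma$ and a fine grid with spacing $\eps$. A fine multiplier is kept at $s$ only if the interval on which its policy is $\eps$-optimal is shorter than $\sigma$. Across such an interval, the slope of the optimal value, as a function of the multiplier, increases by about $\eps/\sigma$. The slope is bounded, so there are about $\sigma/\eps$ such intervals, each with $\sigma/\eps$ fine points. The width is
\[
\frac1\sigma+\left(\frac\sigma\eps\right)^2,
\]
which is $\eps^{-2/3}$ for $\sigma=\eps^{2/3}$.

For the lower bound, the initial state specifies a multiplier $z$ to accuracy $\eps$, and the later states gradually forget it. A state that locates $z$ in an interval of length $\rho$ asks for a guess $a$ and charges $(a-z)^2/\rho$. The guess must therefore have accuracy $\sqrt{\eps\rho}$. Consider the moment when $\rho=\eps^{1/3}$. If the agent has not switched by then, its label must locate $z$ to accuracy $\eps$ within an interval of length $\eps^{1/3}$. If it has switched, its final label must locate $z$ to accuracy $\sqrt{\eps\rho}=\eps^{2/3}$ within $[0,1]$. Both cases require $\eps^{-2/3}$ labels.

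\section{Conclusions}\label{conclusions}
We measured the cost of replacing the Lagrange multiplier by a finite set when one controller has to work from all initial states. With $k$ switches, the worst-case number of policies per state has exponent $(J-1)/(2-2^{-k})$. For two constraints, the worst-case total number of policies has exponent 1 for every fixed $k$.

Three questions remain. For $J\ge3$ and $k\ge1$, we do not know whether the logarithmic factor in \eqref{twosided} is needed. It enters only through Lemma~\ref{nets}. We have not determined the optimal size in that range either. Finally, our construction uses the values $V_x$, and we have not shown that it can be learned within the same amount of storage.

\appendix

\section{Proof of Theorem \ref{upper}}\label{appupper}
We use the following sampling theorem of \citet{lls}, in the form given by \citet{harpeled}. It applies because the sets in question have finite VC dimension.

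\begin{prp}\label{sampling}
For $0<p<1/2$, there is a nonempty list of at most $Cp^{-1}\log(1/p)$ points in $[0,1]^d$ with the following property. If $H$ is an intersection of at most $2d$ closed halfspaces and $\mu=\vol(H\cap[0,1]^d)$, then the fraction of the points that lie in $H$ differs from $\mu$ by at most $\frac12\max\{\mu,p\}$.
\end{prp}

We also use a standard fact. Let $K\subset\R^d$ be compact and convex with nonempty interior, and let $z_0,\dots,z_d$ be the vertices of a simplex of largest volume in $K$. Then
\begin{equation}\label{box}
K\subseteq\Big\{z_0+\sum_{i=1}^dt_i(z_i-z_0):|t_i|\le1\text{ for all }i\Big\},
\end{equation}
since a point with $|t_i|>1$ could replace $z_i$ and enlarge the simplex. The parallelepiped in \eqref{box} has $2^dd!$ times the volume of the simplex.

\begin{lem}\label{nets}
For every $R\ge4$ there is a finite set $X_R\subset[0,1]^d$ such that every compact convex $K\subseteq[0,1]^d$ contains at most $C(1+R\vol K)\log R$ points of $X_R$, and at least one if $\vol K\ge1/R$. For $d=1$, the factor $\log R$ can be omitted.
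\end{lem}

\begin{proof}
Apply Proposition~\ref{sampling} with $p=1/(2^dd!R)$. If $\vol K\ge1/R$, the largest simplex in $K$ has volume at least $p$, so it contains a point. For the upper bound, apply the proposition to the parallelepiped in \eqref{box}, or to a hyperplane containing $K$ if $K$ has empty interior. For $d=1$, take the multiples of $1/R$ instead.
\end{proof}

The next lemma says that a bounded convex function can bend sharply in only a few places.

\begin{lem}\label{cover}
Let $F:\Lambda\to[-2,2]$ be convex and continuous, and let $X\subset\Lambda$ be finite. For $x\in X$, let $\ell_x:\Lambda\to[-2,2]$ be affine with $\ell_x\le F$ and $\ell_x(x)=F(x)$, and put
\[
K_x(\tau)=\{z\in\Lambda:F(z)-\ell_x(z)\le\tau\}.
\]
Suppose that $0<\delta\le1$ and $\vol K_x(\delta)\le v$ for all $x\in X$. Then $X$ is covered by at most $Cv/\delta^d$ of the sets $K_x(4\delta)$, $x\in X$, and each of these has volume at most $4^dv$.
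\end{lem}

\begin{proof}
For $p\in\R^d$, let $z_p$ minimize $F(z)-\ip pz$ over $\Lambda$, and introduce
\[
\phi_p(z)=F(z)-F(z_p)-\ip p{z-z_p}\ge0,\qquad K(p,\tau)=\{z\in\Lambda:\phi_p(z)\le\tau\},
\]
\[
\|u\|_{p,\tau}=\frac1\tau\max_{z,z'\in K(p,\tau)}\ip u{z-z'}.
\]
Since $\phi_p$ is convex and vanishes at $z_p$,
\begin{equation}\label{dilate}
K(p,b\tau)\subseteq z_p+b\,(K(p,\tau)-z_p)\qquad\text{for }b\ge1.
\end{equation}
Hence $\|u\|_{p,\tau}$ is nonincreasing in $\tau$. We claim that
\begin{equation}\label{engulf}
\|q-p\|_{p,\tau}\le\tfrac12\quad\Longrightarrow\quad
K(q,\tau)\subseteq K(p,2\tau)\ \text{ and }\ K(p,\tau)\subseteq K(q,2\tau).
\end{equation}
Indeed, if $\tau'\ge\tau$ and $z,z'\in K(p,\tau')$, then
\[
\big|(\phi_q(z)-\phi_q(z'))-(\phi_p(z)-\phi_p(z'))\big|=|\ip{q-p}{z-z'}|\le\tau'/2.
\]
For $z\in K(q,\tau)$, take $z'=z_p$ and $\tau'=\max\{\tau,\phi_p(z)\}$. This gives $\phi_p(z)\le\tau+\tau'/2$, and so $\phi_p(z)\le2\tau$. In particular, $z_q\in K(p,2\tau)$. For $z\in K(p,\tau)$, take $z'=z_q$ and $\tau'=2\tau$. This gives $\phi_q(z)\le2\tau$, and \eqref{engulf} follows.

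Let $p_x\in[-4,4]^d$ be the gradient of $\ell_x$. Then $K_x(\tau)=K(p_x,\tau)$, so \eqref{dilate} gives the bound $4^dv$. Consider the sets of slopes
\[
E_x=\{q\in\R^d:\|q-p_x\|_{p_x,\delta}\le\tfrac12\}.
\]
Since $K_x(4)=\Lambda$, we have $\|u\|_{p_x,\delta}\ge\|u\|_{p_x,4}\ge\frac14\max_i|u_i|$. Thus $E_x\subseteq[-6,6]^d$. Also, $K_x(\delta)$ has nonempty interior by \eqref{dilate}. Applying \eqref{box} to it, we see that $E_x-p_x$ contains every $u$ with $|\ip u{z_i-z_0}|\le\delta/(4d)$ for all $i$. Therefore
\[
\vol E_x\ge\frac{(\delta/2d)^d}{d!\,v}.
\]
Choose a maximal subset $X'\subseteq X$ for which the sets $E_x$ are pairwise disjoint. Comparing volumes gives $|X'|\le Cv/\delta^d$. For each $y\in X$ there are $x\in X'$ and $q\in E_x\cap E_y$. Using \eqref{engulf} first with $\tau=\delta$ and then with $\tau=2\delta$, we get
\[
y\in K(p_y,\delta)\subseteq K(q,2\delta)\subseteq K(p_x,4\delta).\qedhere
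\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{upper}]
For $x\in\Lambda$, define $u(x)\in[-1,1]^J$ by $u^j(x)=2x_j-|x|^2$ for $j\le d$ and $u^J(x)=-|x|^2$. Then
\begin{equation}\label{quadratic}
\ip{\lambda(z)}{u(x)}=|z|^2-|z-x|^2.
\end{equation}
For each state $s$, put
\[
\ell_{s,x}(z)=\ip{\lambda(z)}{V_x(s)+u(x)},\qquad
F_s(z)=\ell_{s,z}(z)=\max_\pi\ip{\lambda(z)}{V^\pi(s)}+|z|^2.
\]
These functions take values in $[-2,2]$ on $\Lambda$, the function $F_s$ is convex and continuous, and $F_s(z)-\ell_{s,x}(z)\ge|z-x|^2$. So Lemma~\ref{cover} applies to them, and the corresponding set $K_{s,x}(\tau)$ has diameter at most $2\sqrt\tau$.

\medskip\noindent\emph{1. The labels.} Let
\[
\eta=\frac{\eps}{17d^2},\quad\rho=\sqrt\eta,\quad B=\eta^{-d/(2^{k+2}-2)},\quad
R_i=4^{i+1}B^{2^{i+1}-1},\quad\delta_i=\frac{\eta}{4i^2}\ \ (i\ge1).
\]
Then $\sum_i\delta_i\le\eta$, the numbers $R_i$ increase, and
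\begin{equation}\label{parameters}
\frac{R_i}{R_{i-1}^2}=4^{1-i}B,\quad\log R_i\le C2^i(1+\log B),\quad
R_k\ge\eta^{-d/2},\quad\eta^{-d/2}B=\eta^{-\alpha_k}.
\end{equation}
For $0\le i\le k$, put $Y_i=\Lambda\cap\rho(X_{R_i}+\Z^d)$. Applying Lemma~\ref{nets} in each cube of the grid $\rho\Z^d$ gives two properties of compact convex sets $K\subseteq\Lambda$.
\begin{itemize}
\item[(a)] If $K$ has diameter at most $\rho$ and $\vol K\ge(2\rho)^d/R_i$, then $K$ meets $Y_i$. This holds because $2^d$ cubes cover $K$.
\item[(b)] If $K$ has diameter at most $2\rho$, then $|K\cap Y_i|\le C(1+R_i\rho^{-d}\vol K)\log R_i$.
\end{itemize}
The label $(i,x)$, $x\in Y_i$, has policy $\pi_x$. The set $O_s$ consists of all labels of level 0, and of the labels $(i,x)$ with $i\ge1$ and
\[
\vol K_{s,x}(\delta_i)<v_i,\qquad\text{where }v_i=(4\rho)^d/R_{i-1}.
\]

\medskip\noindent\emph{2. The width.} Level 0 has at most $C\rho^{-d}R_0\log R_0\le C\eta^{-\alpha_k}(1+\log B)$ labels. By Lemma~\ref{cover}, the points of level $i\ge1$ in $O_s$ are covered by at most $Cv_i/\delta_i^d$ convex sets, each of volume at most $4^dv_i$ and diameter at most $4\sqrt{\delta_i}\le2\rho$. By (b) and \eqref{parameters}, their number is at most
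\[
C\,\frac{v_i}{\delta_i^d}\cdot\frac{R_i}{R_{i-1}}\log R_i
\le C\,i^{2d}\eta^{-d/2}\frac{R_i}{R_{i-1}^2}\log R_i
\le C\,i^{2d}2^{-i}\eta^{-\alpha_k}(1+\log B).
\]
The sum over $i$ converges and $\log B\le d\,2^{-k}\log(1/\eta)$. This proves \eqref{width}. For $d=1$, all factors $\log R_i$ are absent.

\medskip\noindent\emph{3. The replacements.} Suppose that $(i,x)\notin O_s$, and let $z\in\Lambda$. By (a), the set $\frac12(K_{s,x}(\delta_i)+z)$ contains a point $y\in Y_{i-1}$. Write $y=(w+z)/2$ with $w\in K_{s,x}(\delta_i)$. Then
\begin{align*}
\ell_{s,y}(z)&=2\ell_{s,y}(y)-\ell_{s,y}(w)\ge2F_s(y)-F_s(w)\\
&\ge2\ell_{s,x}(y)-\ell_{s,x}(w)-\delta_i=\ell_{s,x}(z)-\delta_i.
\end{align*}
Since $z$ is arbitrary, the minimax theorem gives a distribution $q_{s,i,x}$ on $Y_{i-1}$ with
\begin{equation}\label{replace}
\sum_yq_{s,i,x}(y)\big(V_y(s)+u(y)\big)\ge V_x(s)+u(x)-\delta_i.
\end{equation}
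This completes the definition of Algorithm~\ref{alg}. Every switch lowers the level, so there are at most $k$ switches.

\medskip\noindent\emph{4. The value.} Introduce the vector
\[
\Phi(s,(i,x))=V_x(s)+u(x)-(\delta_1+\dots+\delta_i).
\]
By \eqref{replace}, a replacement does not decrease the expectation of $\Phi$. If $o_t=(i_t,x_t)$, the Bellman equation of $\pi_{x_t}$ gives
\[
\Phi(s_t,o_t)\le(1-\gamma)\big(r(s_t,a_t)+u(x_t)\big)+\gamma\,\E\big(\Phi(s_{t+1},o_t)\mid s_t,o_t\big).
\]
Start the algorithm at $s$ with $y\in Y_k$ in line 1. Since $\Phi$ is bounded, iterating these two inequalities yields
\[
V(s)+(1-\gamma)\,\E\sum_{t=0}^\infty\gamma^tu(x_t)\ge V_y(s)+u(y)-\eta.
\]
Taking the inner product with $\lambda(z)$ and using \eqref{quadratic}, we obtain
\begin{equation}\label{value}
\ip{\lambda(z)}{V(s)}+|z|^2\ge\ell_{s,y}(z)-\eta\qquad\text{for all }z\in\Lambda.
\end{equation}

It remains to choose $y$ for a given $z$. Let $\theta=2d\eta$. The set $z+\theta(\Lambda-z)$ has diameter at most $\sqrt2\,\theta\le\rho$ and volume $\theta^d/d!\ge(2\eta)^d\ge(2\rho)^d/R_k$. By (a), it contains a point $y=z+\theta(w-z)\in Y_k$ with $w\in\Lambda$. The affine function $f=\ell_{s,y}-\ell_{s,z}$ satisfies $f(y)\ge0$ and $|f|\le4$ on $\Lambda$, so
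\[
\ell_{s,y}(z)-F_s(z)=f(z)=f(y)-\theta(f(w)-f(z))\ge-16d\eta.
\]
As $16d\eta+\eta\le\eps$, inequality \eqref{value} implies \eqref{scalar}.

\medskip\noindent\emph{5. The case $k=0$.} Here we may instead use the grid $\Lambda\cap M^{-1}\Z^d$ with $M=\lceil4d/\eps\rceil$ at all states. Rounding $z$ down to a grid point $y$ changes $\lambda(z)$ by at most $\eps/2$ in the 1-norm. Hence
\[
\ip{\lambda(z)}{V_y(s)}\ge\ip{\lambda(y)}{V_y(s)}-\frac\eps2\ge\ip{\lambda(y)}{V_z(s)}-\frac\eps2\ge\ip{\lambda(z)}{V_z(s)}-\eps.
\]
This controller has size at most $C\eps^{-d}$.
\end{proof}

\section{Proof of Theorem \ref{lower}}
Both lower bounds are first built as finite-horizon problems. A \emph{layered problem} has $T$ disjoint finite layers of nodes and a finite action set. Playing $a$ at a node $D$ of layer $h$ pays a vector $g_h(D,a)\in[0,w_h]^J$, where $\sum_hw_h\le1$. If $h<T$, it then leads to a possibly random node of layer $h+1$. There is also a finite set of \emph{types}. Each type $z$ has an initial distribution on layer 1 and a \emph{reference policy}, which maps nodes to actions. We write $G_z$ for the expected total payoff of this policy from that distribution.

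\begin{lem}\label{embed}
For every layered problem, $0<\gamma<1$, and $0<\eps\le1$, there is an MDP with discount factor $\gamma$, the same actions, and strictly positive transition probabilities that satisfies Assumptions~\ref{bounded} and~\ref{feasible}, has the nodes among its states, and has the following property.

Every $\eps$-feasible controller with at most $k$ switches induces, for each type $z$, a randomized play of the layered problem. The play uses the controller's sets $O_s$ and policies $\pi_o$, holds a label already before the first node is drawn, makes at most $k$ switches, and satisfies
\begin{equation}\label{regret}
\E\sum_{h=1}^Tg_h\ge G_z-\eps',\qquad\text{where }\eps'=32\gamma^{-(T+2)}\eps.
\end{equation}
\end{lem}

\begin{proof}
Put $w_0=1$, and divide time into consecutive blocks $h=0,\dots,T$ of lengths $\max\{1,\lceil w_h/(1-\gamma)\rceil\}$. Let $W_h$ be the sum of $(1-\gamma)\gamma^t$ over block $h$. All times in these blocks are at most $2/(1-\gamma)+T$, and $\gamma^{1/(1-\gamma)}\ge\gamma/e$. Hence $W_h\ge\kappa w_h$, where $\kappa=\gamma^{T+2}/8$.

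We first define an MDP with zeros allowed in its transition function. For each type $z$, block 0 is a chain of states that starts at a state $s_z$ and pays $-\kappa G_z/W_0$ per step. After it, the first node is drawn from the initial distribution of $z$. Block $h\ge1$ starts at a node $D$, where the agent plays an action $a$. The rest of the block is a chain of states that record $(D,a)$ and ignore further actions. Each step of the block pays $\kappa g_h(D,a)/W_h$, and then the transition of the layered problem takes place. Block $T$ is followed by an absorbing state with reward 0.

All rewards lie in $[-1,1]^J$, and any policy has value $\kappa(\E\sum_hg_h-G_z)$ from $s_z$. The reference policy of $z$ thus has value 0 there. Since block 0 pays nonpositive rewards, this policy has nonnegative value from the later states of the chain. From all remaining states, only nonnegative rewards can be reached. So Assumption~\ref{feasible} holds.

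Now modify the MDP so that at each step, with probability $\zeta=\eps(1-\gamma)/2$, the next state is uniform on $S$. By coupling, each coordinate of the value of any history-dependent policy changes by at most $(1-\gamma)\sum_t2\zeta t\gamma^t\le\eps$. Replace $r$ by $(r+\eps)/2$. The resulting MDP satisfies both assumptions.

Take an $\eps$-feasible controller for the modified MDP and run it in the original one. Its value there is at least $-4\eps$. It still makes at most $k$ switches, because every finite history of positive probability in the original MDP has positive probability in the modified one. Starting from $s_z$ gives \eqref{regret}, since $4\eps/\kappa=\eps'$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{lower}]
Let $c_1=(960d^2)^{-2}/32$, let $n$ be the largest integer with $2^n\le c_1\gamma^{5\nu}/\eps$, and put $N=2^n$. If $n<8$, the claimed bound is at most 1 for a suitable $c$, and there is nothing to prove. So let $n\ge8$. It suffices to force a width $m\ge cN^{\alpha_k}$. In Steps 1--4 we assume that $2^k\le n/8$.

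\medskip\noindent\emph{1. The scales.} Put $\mu=n/(2-2^{-k})$ and
\[
b_i=\big\lceil(2-2^{1-i})\mu\big\rceil+2(k+1-i),\qquad i=1,\dots,k+1.
\]
Then $b_1\ge\mu$ and $b_{k+1}=n$. For $1\le i\le k$, we have $2^{-i}\mu\ge4$ and $2^{-i}\mu-3<b_{i+1}-b_i\le2^{-i}\mu$. This and the definition of $b_i$ give
\begin{equation}\label{scales}
b_i<b_{i+1}\le\tfrac32b_i,\qquad b_{i+1}-\tfrac12b_i\ge\mu+(k-i)-\tfrac32.
\end{equation}
Add to $b_1,\dots,b_{k+1}$ all numbers obtained from $b_1$ by iterating $b\mapsto\lfloor2b/3\rfloor$, and list the result as $0=n_0<n_1<\dots<n_T=n$. Then $n_h\le\frac32n_{h-1}+1$ for all $h\ge1$, and $b_i=n_{h_i}$ with $h_i=T-(k+1-i)$. Furthermore, $T\le k+1+\log_{3/2}n\le3\log n\le3\nu$. So $T+2\le5\nu$, and the number $\eps'$ of Lemma~\ref{embed} satisfies
\begin{equation}\label{small}
N\eps'\le(960d^2)^{-2}.
\end{equation}

\medskip\noindent\emph{2. The layered problem.} Both the types and the actions are the points of $\{0,\dots,N-1\}^d$. Let $D_h(z)$ be the dyadic subcube with $2^{n_h}$ points per side that contains $z$, so that $D_0(z)=\{z\}$. The nodes of layer $h$ are the cubes $D_h(z)$. Type $z$ starts at $D_1(z)$, and every action leads from a cube to the cube of the next layer that contains it. The reference policy of $z$ always plays $z$. An action played at $D$ is treated as the nearest point of $D$, so we may assume that it lies in $D$.

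Let
\[
w_h=\frac1{16}\left(2^{-n_h/8}+(T+1-h)^{-2}\right).
\]
Since the $n_h$ are distinct positive integers for $h\ge1$, we have $\sum_hw_h\le1$. Fix a point $y_D$ in each cube $D$ of layer $h$. For $a\in D$, the function
\[
f_{D,a}(y)=\frac{|y-y_D|^2-|y-a|^2}{N2^{n_h}}=\frac{\ip{a-y_D}{2y-a-y_D}}{N2^{n_h}}
\]
is affine in $y$. Let $y^j=dNe_j$ for $j\le d$, where $e_j$ is the $j$th unit vector, and let $y^J=0$. Then $|f_{D,a}(y^j)|\le2d^2$, so we can define
\[
g_h^j(D,a)=w_h\left(\frac12+\frac{f_{D,a}(y^j)}{4d^2}\right)\in[0,w_h].
\]
Write a type as $z=\sum_j\lambda^jy^j$ with $\lambda\in\Delta_J$. For $D=D_h(z)$,
\begin{equation}\label{score}
\ip\lambda{g_h(D,z)-g_h(D,a)}=\frac{w_h|z-a|^2}{4d^2N2^{n_h}}.
\end{equation}

\medskip\noindent\emph{3. The guesses are accurate.} Apply Lemma~\ref{embed}, and consider an $\eps$-feasible controller of width $m$ with at most $k$ switches. Let $a(D,o)$ be the mean action of $\pi_o$ at $D$, rounded to a nearest integer vector. For an integer vector $z$, rounding at most doubles the distance to $z$. By Jensen's inequality, $|z-a(D,o)|^2$ is therefore at most four times the expectation of $|z-a|^2$ under $\pi_o(D)$. Together with \eqref{regret} and \eqref{score}, this gives
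\[
\E\sum_{h=1}^T\frac{w_h|z-a(D_h(z),o_h)|^2}{16d^2N2^{n_h}}\le\eps',
\]
where $o_h\in O_{D_h(z)}$ is the label used in layer $h$. For each $z$, fix a realization $o_1,\dots,o_T$ of positive probability for which the sum is at most $\eps'$. It has at most $k$ changes, and by \eqref{small},
\begin{equation}\label{accurate}
|z-a(D_h(z),o_h)|\le p_h,\qquad\text{where }p_h=\frac{2^{n_h/2}}{60d\sqrt{16w_h}}.
\end{equation}
The two terms of $w_h$ give
\begin{equation}\label{radii}
p_h\le\frac{2^{9n_h/16}}{60d},\qquad p_h\le(T+1-h)\,2^{n_h/2}.
\end{equation}

Call $z$ \emph{good} if, for every $h\ge1$, all integer points within distance $p_h$ of $z$ lie in $D_{h-1}(z)$. For a given $h$, this excludes at most $2\lfloor p_h\rfloor$ residues modulo $2^{n_{h-1}}$ in each coordinate. Using $n_h\le\frac32n_{h-1}+1$, the fraction of types that are not good is at most
\[
\sum_{h=1}^T\frac{2dp_h}{2^{n_{h-1}}}\le\frac{2^{9/16}}{30}\sum_{i=0}^\infty2^{-5i/32}<\frac12.
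\]
For a good type, $a(D_h(z),o_h)$ lies in $D_{h-1}(z)$. Hence \emph{the cube $D_h(z)$ and the label $o_h$ determine the cube $D_{h-1}(z)$}.

\medskip\noindent\emph{4. Counting.} Consider the $k+1$ intervals of layers
\[
I_0=\{1,\dots,h_1\},\qquad I_i=\{h_i,h_i+1\}\quad(1\le i\le k).
\]
No two of them share a pair of consecutive layers. So for each type, the label is constant on at least one of them. We count the good types for each interval.

If the label is constant on $I_0$, then this label and $D_{h_1}(z)$ determine all the smaller cubes in turn, and finally $z$. There are $(N2^{-b_1})^d$ cubes in layer $h_1$, each with at most $m$ labels. This accounts for at most $mN^d2^{-d\mu}$ good types.

If the label is constant on $I_i$ with $i\ge1$, then this label and $D_{h_i+1}(z)$ determine $D_{h_i}(z)$ and the guess made there. By \eqref{accurate} and \eqref{radii}, $z$ is within $(k+2-i)2^{b_i/2}$ of that guess. Put $j=k-i$. By \eqref{scales}, the number of such good types is at most
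\[
m\,(N2^{-b_{i+1}})^d\left(3(j+2)2^{b_i/2}\right)^d\le mN^d2^{-d\mu}\left(9(j+2)2^{-j}\right)^d.
\]
The sum over $j\ge0$ converges. Thus $N^d/2\le CmN^d2^{-d\mu}$, that is, $m\ge c\,2^{d\mu}=cN^{\alpha_k}$.

\medskip\noindent\emph{5. The case $2^k>n/8$.} Use the layered problem constructed for $k=0$. The derivation of \eqref{accurate} is valid for any number of switches. The last layer has a single node, so every type is within $p_T\le\sqrt N$ of one of at most $m$ points. Hence $m(3\sqrt N)^d\ge N^d$. Since $n(\alpha_k-d/2)\le n2^{-k}d/2<4d$, this again gives $m\ge cN^{\alpha_k}$.
\end{proof}

\section{Proof of Theorem \ref{total}}
Let $N=\lfloor10^{-4}8^{-k}/\eps\rfloor$. We may assume that $N\ge1$, since otherwise the claimed bound is at most 1 for a suitable $c$. We construct a layered problem in which every two types have to take opposite actions at some common node.

\medskip\noindent\emph{1. The layered problem.} The types are $z=1,\dots,N$, and the actions are \emph{left} and \emph{right}. There are stages $i=1,\dots,k+1$, each with $N+2$ layers. Stage $i$ starts from a center $x_i\in\{1,\dots,N\}$, where $x_1=z$ for type $z$. Its decision nodes are the pairs $(a,b)$ of integers with $0\le a<b\le N+1$. The pair $(a,b)$ lies in layer $b-a$ of the stage. A fair coin selects $(x_i-1,x_i)$ or $(x_i,x_i+1)$ as the first node. At $(a,b)$, the actions have the following effects.
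\begin{itemize}
\item \emph{Left} leads to $(a,b+1)$ if $b\le N$. Otherwise it ends the stage with outcome $y_i=a$ and score $f_i(z)=a-z$.
\item \emph{Right} leads to $(a-1,b)$ if $a\ge1$. Otherwise it ends the stage with outcome $y_i=b$ and score $f_i(z)=z-b$.
\end{itemize}
The process then passes through nodes that record the outcome and the last action, until it reaches the last layer of the stage. Only that layer has a nonzero payoff, namely
\[
4^{-i}\left(\frac12+\frac{f_i(N+1)}{2(N+1)},\ \frac12+\frac{f_i(0)}{2(N+1)}\right)\in[0,4^{-i}]^2,
\]
where $f_i$ is regarded as an affine function. The next center $x_{i+1}$ is the point of $\{1,\dots,N\}$ nearest to $y_i$.

The reference policy of $z$ plays left if $a=z$, and right otherwise. Depending on the coin, it follows either the \emph{left path} $(z,z+1),\dots,(z,N+1)$ or the \emph{right path} $(z-1,z),\dots,(0,z)$. In every stage it obtains outcome $z$ and score 0.

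Apply Lemma~\ref{embed}. Here $T+2\le5(k+1)N\le1/(2\eps)$, so $\gamma^{T+2}\ge1/2$ and $\eps'\le64\eps$. Consider an $\eps$-feasible controller with at most $k$ switches, and the play that it induces for type $z$.

\medskip\noindent\emph{2. Deviations are costly.} Put $e_i=|y_i-z|$ and $e_0=0$. A stage that ends with left has $y_i\le x_i$, and one that ends with right has $y_i\ge x_i$. In both cases,
\[
f_i(z)\le|x_i-z|-|y_i-x_i|\le2|x_i-z|-e_i\le2e_{i-1}-e_i.
\]
Therefore $\sum_i4^{-i}f_i(z)\le-\frac12\sum_i4^{-i}e_i$ on every trajectory. If the first deviation from the reference policy at a decision node occurs in stage $i$, then $e_i\ge1$. Taking the inner product of \eqref{regret} with $(\frac z{N+1},1-\frac z{N+1})$ gives
\[
\Prob(\text{deviation})\le4^{k+2}(N+1)\eps'<2^{-(k+2)}.
\]
Call a label \emph{reliable} at a decision node if its policy plays the reference action of $z$ there with probability greater than $1/2$. Say that the play \emph{fails} if it deviates, or if it uses a label at a decision node where that label is not reliable. The first use of an unreliable label produces a deviation with conditional probability at least $1/2$. Hence
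\begin{equation}\label{failure}
\Prob(\text{failure})\le2\,\Prob(\text{deviation})<2^{-(k+1)}.
\end{equation}

\medskip\noindent\emph{3. Each type needs its own label.} We claim that there are a stage $i(z)$ and a label $o(z)$ that is reliable at all nodes of both paths of $z$ in that stage. Suppose not, and consider the label held just before some stage. If the play has not yet failed, then with conditional probability at least $1/2$ the coin selects a path on which this label is somewhere unreliable. In that event, the play must switch or fail during the stage. So with probability at least $2^{-(k+1)}$, it either fails or switches in each of the $k+1$ stages. The latter is impossible, and we obtain a contradiction with \eqref{failure}.

Finally, let $z<z'$. In each stage, the node $(z,z')$ lies on the left path of $z$ and on the right path of $z'$. No policy plays both actions there with probability greater than $1/2$. So the map $z\mapsto(i(z),o(z))$ is injective, and
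\[
|O|\ge\frac N{k+1}\ge\frac{c\,16^{-k}}{\eps}.
\]
This completes the proof.\hfill$\square$

\end{document}
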